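# A Zero–One Law for Travel-Time Max-Pressure Control in Point-Queue Networks with Connected Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several max-pressure (MP) signal controllers, including TD-MP, CV-MP and Transit-MP, replace the number of vehicles in a queue by the time those vehicles have spent on their current link. We determine the effect on maximum stability in the store-and-forward model, with unbounded FIFO queues, Poisson demand, and phases in which any movement may be held at red. Let each connected vehicle (CV) contribute $f(\tau)$, where $\tau$ is its link travel time and $f$ is nondecreasing and regularly varying with index $\gamma$. The fraction of capacity guaranteed over all networks is zero if $\gamma>0$ and one if $\gamma=0$. For every $\gamma>0$ and $\delta>0$, we construct a two-intersection network with load at most $\delta$ that, with positive probability, serves at most a fraction $\delta$ of its demand in the long run. This applies to all three controllers, even when every vehicle is connected. The network has many movements and very unequal saturation flows. For $\gamma=0$, which includes capped and logarithmic travel times, MP is maximally stable for all positive movement-dependent penetration rates, provided occupancy is weighted in the same way upstream and downstream.

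*Keywords:* Max-pressure control; Travel time; Connected vehicle; Network stability; Fluid limit

## 1 Introduction

Max-pressure (MP) control lets each intersection choose its phase by comparing upstream and downstream queues. Its main theoretical attraction is maximum stability: without knowing the demand, it stabilizes the store-and-forward model throughout the interior of the admissible demand region (Tassiulas and Ephremides, 1992; Varaiya, 2013). Most MP variants are still analyzed in this model (Al Asif et al., 2026).

Vehicle counts can leave a minor approach waiting for a long time, so many variants measure time instead. Wu et al. (2018) used head-of-line delay, and Mercader et al. (2020) used average travel time. TD-MP (Liu and Gayah, 2023) adds up the delays that vehicles have accumulated on their current link. CV-MP (Tan et al., 2025a) adds up the link travel times of connected vehicles (CVs), and Transit-MP (Tan et al., 2025b) also weights them by occupancy.

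It has been unclear whether these sums keep the original guarantee. Tan et al. (2025b) point out that no network stability proof is available for TD-MP. The proofs for CV-MP, Transit-MP and the composite controller of Zhu and Tan (2026) concern finite links and rely on a uniform bound on the travel-time weights. Their only unbounded queues, at the sources, are weighted by count.

The same gap appears in communication networks. Waiting-time weights are throughput optimal for single-hop traffic (Andrews et al., 2004), where steady arrivals tie waiting time to queue length. Ji et al. (2013) observed that this relation can fail at internal queues, and restored it with a different metric based on time since entering the network. Bramson et al. (2021) proved instability for multihop MaxWeight, which has no downstream term. *To our knowledge, it has remained open whether MP with summed link travel times is maximally stable, or even guarantees a fixed fraction of capacity.*

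This study answers both questions in the point-queue model of Section 2, for every nondecreasing, regularly varying weight $f(\tau)$ on the link travel time $\tau$. It makes two contributions.

1. If $f$ grows like any positive power, MP guarantees no fraction of capacity (Theorem 1). On a suitable two-intersection network with arbitrarily low load, it leaves almost all demand unserved with positive probability. This covers TD-MP, CV-MP and Transit-MP at any uniform penetration rate. It also covers $f(\tau)=1+\epsilon\tau$ for every $\epsilon>0$.
2. If $f$ is slowly varying, such as $\min\{\tau,\tau^{max}\}$ or $\log(1+\tau)$, and occupancy is treated symmetrically, MP is maximally stable (Theorem 2). Penetration rates may be arbitrarily small and may differ between movements.

The first is the main result. It concerns the worst case over networks, and its examples have many movements with very different saturation flows.

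## 2 Preliminaries

### 2.1 Network definition

Time is divided into steps. Each of finitely many movements $l$ joins an incoming link to an outgoing link and has an unbounded FIFO queue of $z_l(t)$ vehicles. In a green step it discharges $\min\{c_l,z_l(t)\}$ vehicles in order, where the saturation flow $c_l$ is a positive integer.

A discharged vehicle independently joins movement $k$ with probability $R_{lk}$, the turning ratio of $k$ on the link it has entered, and otherwise leaves. The spectral radius of $R$ is less than one. Exogenous arrivals are independent Poisson variables with mean vector $a$ per step. We assume that all movement flows $q=(I-R^\top)^{-1}a$ are positive.

The set $\mathcal S$ of signal states $s$, with $s_l\in\{0,1\}$, is a product of phase sets, one per intersection. Any movement of a phase may be held at red, so $\mathcal S$ is closed under replacing a 1 by a 0.

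For each movement $l$, vehicle $v$ carries an indicator $\xi_{v,l}$ that it is observed there as a CV, and an occupancy $p_{v,l}\in\{1,\dots,p^{max}\}$. These arrays of *marks* are i.i.d. across vehicles and independent of arrivals and turns. The penetration rates $\pi_l=\mathbb E\xi_{v,l}$ are positive. The marks are *homogeneous* if they do not depend on $l$. In that case we write $\pi$ for the penetration rate and $\bar p$ for the mean occupancy of a CV.

**Definition 1 (Load).** The load of a demand is the least $\delta$ such that $q_l\le\delta c_l\bar s_l$ for all $l$, for some $\bar s$ in the convex hull of $\mathcal S$. Demands of load less than one are strictly admissible.

**Definition 2 (Network stability).** The network is strongly stable if
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\sum_l z_l(t)<\infty .$$

### 2.2 Travel-time MP

The *age* of a vehicle is the time it has spent on its current link. Let $\tau_v$ be this age divided by a fixed free-flow time of the movement. Let $f\ge0$ be nondecreasing, not identically zero, and *regularly varying with index* $\gamma\ge0$. This means that $f(x\tau)/f(\tau)\to x^\gamma$ as $\tau\to\infty$, for every $x>0$.

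The controller **$f$-MP** chooses
$$s^*\in\arg\max_{s\in\mathcal S}\sum_l s_lc_l\Big(w_l-\sum_kR_{lk}w_k\Big),\qquad w_l=\sum_{v\text{ in queue }l}\xi_{v,l}\,p_{v,l}\,f(\tau_v).\tag{1}$$
Ties are broken by any non-anticipating rule.

With unit occupancies and full penetration, $f=1$ gives Varaiya's controller. With unit occupancies, $f(\tau)=\tau$ gives CV-MP. At full penetration and equal free-flow times it gives TD-MP, because time spent in a point queue is delay.

Let $w_l^0$ denote $w_l$ with all occupancies replaced by one. The **transit form** of $f$-MP uses $w_k^0$ in the downstream term of (1). It also sets $c_l=0$, so that $l$ neither contributes nor discharges, whenever $w_l^0<\sum_kR_{lk}w_k^0$. For $f(\tau)=\tau$ and links without stations, this is Transit-MP as analyzed by Tan et al. (2025b).

## 3 Travel-time MP with power-law weights

Throughout this section, $\gamma>0$ and $\delta\in(0,1)$ are fixed, the marks are homogeneous, and the controller is $f$-MP or its transit form.

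### 3.1 A two-intersection network

Two intersections are joined by $m$ two-way streets, indexed by $j\in\mathbb Z_m$. Each of the $2m$ inner links begins at a gate and ends in three lanes.

- The **gate** consists of $J$ entry movements, each with demand $\lambda Y/J$ and saturation flow $gY/J$.
- The lanes, called the **timer**, **holder** and **latch**, are exit movements with saturation flows $1,1,\nu$. Their turning ratios are $y_k/Y$, where $y=(1,\,1+b,\,\rho\nu)$ and $Y=\sum_ky_k$.

Each intersection has the following phases, together with their subsets.

- $M$ serves all timers and holders arriving there.
- $P_j$ serves latch $j$ and holder $j-1$ arriving there, and the gate of the link $j$ that leaves from there.

All free-flow times equal one. The flows above are in units of $K$ vehicles, where $K$ is a common denominator of the saturation flows. Each inner link also has a small exogenous demand $\zeta>0$, whose only role is to make the unstable regime reachable from the empty network.

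The mechanism is as follows. A gate admits a platoon so quickly that the platoon is still young, and hence light, when the gate shuts. As it ages, it becomes much heavier than the entry queues that pushed it in. It then keeps $M$ green and traps a few old vehicles in the other latches, whose back pressure shuts their gates. When its timer empties, the next latch is released and the next gate opens. Thus $M$, which could serve $m$ streets at once, serves only one or two.

The layout of two stations feeding each other follows Rybko and Stolyar (1992). Lowering the weight of a stream by splitting it over many queues is borrowed from Bramson et al. (2021). Instability at arbitrarily low load has a precedent in the FIFO networks of Bramson (1994).

**The constants are chosen in three rounds.** First take rational $b,\varepsilon>0$ with
$$b<40^{-1-\gamma},\qquad \varepsilon\le\min\{b,\delta\}/100,\qquad(7\varepsilon)^{1+\gamma}<\varepsilon,$$
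and put
$$\rho=\varepsilon^2,\qquad \iota=\tfrac12\varepsilon(\rho/3)^\gamma,\qquad L=2^{1+\gamma}b,\qquad d=2^{1+2/\gamma}+2 .$$
Choose $C_0$ so that
$$L\Big(1+\frac{d+1}{\rho/3+k/2}\Big)^\gamma\le L+\frac{C_0}{2(k+1)}\qquad\text{for all }k\ge0.\tag{2}$$

Second, take a large integer $g$ and put
$$\theta=\tfrac12\min\{\gamma,1\},\qquad \nu=\lceil g^{(\gamma-\theta)/2}\rceil,\qquad \Theta=\frac{g^{-\gamma}}{1+\gamma}\sum_ky_k^2 .$$
Then $\Theta$ is of order $g^{-\theta}$, so
$$\nu\to\infty,\qquad\Theta\to0,\qquad g\Theta\to\infty\qquad\text{as }g\to\infty.\tag{3}$$
In particular, we may assume $\rho\iota>4\Theta$ and $\rho g>1$.

Third, take $m$ large depending on $g$, and put
$$T=m^2,\qquad\lambda=\frac1{\varepsilon m},\qquad J=\Big\lceil\frac{\lambda Y^2T^{1+\gamma}}{(1+\gamma)\Theta}\Big\rceil .$$

The demand can be served by giving a time fraction $(1+b)\lambda$ to $M$ and $\rho\lambda$ to each $P_j$, plus $O(\zeta)$. Hence
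$$\text{load}\le(1+b)\lambda+\varepsilon+O(\zeta)<\delta\tag{4}$$
for large $m$ and small $\zeta$.

### 3.2 Definitions and lemmas

**Definition 3 (Scaled path).** The path *scaled at step $n$* measures time in units of $n/T$ steps and vehicles in units of $Kn/T$. Thus step $n$ becomes time $T$. With $A_l,D_l$ the scaled cumulative arrivals and departures, let
$$Z_l(t)=\int_0^t\big(A_l(t-x)-D_l(t)\big)^+\,\mathrm d(x^\gamma).$$
This is the sum of $(\text{age})^\gamma$ over queue $l$.

The *work* of a lane is $(A_l-D_l)/c_l$, and its *index* is $I_l=c_lZ_l$. The *back pressure* of an inner link is
$$B=\sum_ky_kZ_k=I_{\rm timer}+(1+b)I_{\rm holder}+\rho I_{\rm latch}.$$
For an entry movement $e$, put $X_e=JD_e/Y$ and $\Theta_e=YZ_e$. The amount *admitted* by a gate is the increase in the average of its $X_e$. A gate is *closed* if $B>\Theta_e$ for all its entry movements.

The *surge of length $n_0$* is the following pattern of exogenous arrivals on the inner lanes, scaled at $n_0$ and rounded to whole vehicles. At time 0, every latch receives work $3\iota/(2\nu^2T^\gamma)$, both timers 0 receive work 1, and both holders 0 receive work $1+b$. These timers and holders then receive work at rate 1 until time $T-\rho$.

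Let $E(\zeta,n_0)$ be the event that both of the following hold.

- During the first $n_0$ steps, the exogenous arrivals on the inner lanes are exactly the surge.
- For every route and every step $t$, the number of other arrivals by step $t$ is within $\zeta\max\{t,n_0\}$ of its mean. The same bound holds for the centered sums of $\xi_v$ and of $\xi_vp_v$ over each initial segment of the route's vehicles that have arrived by then.

The surge has positive probability. Given the surge, and for fixed $\zeta$, the second condition has probability tending to one as $n_0\to\infty$, by the strong law of large numbers.

**Lemma 1 (Fluid limits).** *Let $\zeta\to0$ and $n\ge n_0\to\infty$, and take any sample paths in $E(\zeta,n_0)$. Along a subsequence, the curves $A_l,D_l$ scaled at $n$, and the cumulative times given to $M$ and each $P_j$, converge uniformly on $[0,2T]$ to Lipschitz functions. For $t>0$ the limit has the following properties.*

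**(F1)** *A nonempty lane discharges one unit of work per unit of time given to a phase containing it, and nothing otherwise. When a gate admits $x$, lane $k$ of its link receives $y_kx$. The only other inflow to the lanes is the surge, which ends before $T$.*

**(F2)** *We have*
$$\Theta_e(t)=\frac{\lambda Y^2}{(1+\gamma)J}\Big(t-\frac{X_e(t)}{\lambda}\Big)^{1+\gamma}.$$
*The function $X_e$ grows only during time given to its phase, at rate at most $g$. This rate is $g$ if $\Theta_e>B$ and zero if $\Theta_e<B$.*

**(F3)** *Let the value of a phase be the sum of the indices of its lanes plus, for $P_j$, the gate term $(g/J)\sum_e(\Theta_e-B)^+$. A phase with no gate, or with a closed gate, gets no time while another phase at its intersection has a larger value.*

*Proof.* Attribute each step at each intersection to one of $M,P_j$ that contains the chosen signal state. Service per step is bounded, so the definition of $E$ and the Arzelà–Ascoli theorem give a convergent subsequence. The functions $Z_l$ then converge uniformly too.

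By FIFO, an entry movement has discharged an initial segment of its arrivals. This segment splits according to the turning ratios up to $o(n)$.

The vehicles in a queue that exceed a given age are consecutive within each route. Their marks $\xi_vp_v$ therefore sum to $\pi\bar p$ times their number, up to a uniform $o(n)$. Since $f$ is monotone and $\gamma>0$, the convergence $f(xn/T)/f(n/T)\to x^\gamma$ is uniform for bounded $x$. Hence
$$\frac{w_l}{(Kn/T)f(n/T)}\to\pi\bar pZ_l,\qquad\frac{w^0_l}{(Kn/T)f(n/T)}\to\pi Z_l$$
uniformly.

A maximizer of (1) serves every positive-pressure movement of its phase and no negative-pressure movement. This gives (F1)–(F3) for $f$-MP.

In the transit form, the lane terms are unchanged. In the limit, an entry movement is cut off when $\Theta_e<B$. When $\Theta_e>B$, its term is at least its $f$-MP term, because $\bar p\ge1$. So (F1)–(F3) hold for this form as well. ∎

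**Definition 4 (Ready state).** A scaled path or fluid limit is *$i$-ready* at time $t$ if the following hold at both intersections.

**(R1)** Timer $i$ and holder $i$ have work within $10\varepsilon$ of $1$ and $1+b$, respectively. Each received at least $1/2$ during the last time unit. Timer $i-1$ and holder $i-1$ each have work at most $1/4$. All other timers and holders have total work at most $\varepsilon$.

**(R2)** For $0\le k<m$, link $i-k$ received nothing during the last $\rho/3+k/2$ time units.

**(R3)** Every latch has index at least $\iota$. Latch $i$ has work at most $2\rho$. For $1\le k<m$, latch $i-k$ has index at most $L+C_0/k$.

**Lemma 2 (Effect of the surge).** *In a fluid limit with $n=n_0$, all gates are closed on $(0,T]$, and the limit is $0$-ready at $T$ with strict inequalities in (R1) and (R3).*

*Proof.* Whatever the signals do, at time $t\le T$ each timer 0 holds work at least $3/4$ of age at least $\min\{t,1/4\}$. Its index therefore exceeds $2\iota(t/T)^\gamma$ for $t>0$.

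As long as every latch retains two thirds of its initial load, we have $B\ge\rho\iota(t/T)^\gamma>\Theta_e$, so all gates are closed. Each latch index is then at most $\frac32\iota(t/T)^\gamma$, and (F3) gives all the time to $M$. The latches thus keep their whole load until $T$.

At time $T$, timers 0 and holders 0 have work $1-\rho$ and $1+b-\rho$. They received $1-\rho$ during the last time unit and nothing during the last $\rho$. The other timers and holders are empty. Every latch has index $\frac32\iota\in(\iota,L)$ and work less than $\rho$. ∎

The next lemma is the core of the argument.

**Lemma 3 (One stage).** *Let $g$, and then $m$, be sufficiently large. Suppose a fluid limit is $i$-ready at some $t\in[T,T+(d+1)m]$, with all $X_e(t)\le3m+2$. Then it is $(i+1)$-ready at some $t'\in[t+0.9,\,t+d+1]$. Moreover:*

*(a) All gates other than $i+1$ are closed on $[t,t']$. Gates $i+1$ are closed on $[t'-0.4\rho,t']$, and each of their $X_e$ grows by at most $1.1$.*

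*(b) At $t'$, the constants $10\varepsilon,\frac12,\frac14,\varepsilon$ in (R1) improve to $6\varepsilon,0.9,\frac15,0$. The constants $2\rho,C_0$ in (R3) improve to $1.1\rho,C_0/2$.*

*(c) At $t'$, latches $i+1$ have index at least $2\iota$. So does every other latch whose index was at least $2\iota$ at $t$.*

*Proof.* Take $i=0$ and measure time from $t$. In this proof, $C$ denotes constants independent of $g$ and $m$, and $o(1)$ refers to $m\to\infty$ with $g$ fixed.

On $[0,d+1]$ we have $X_e\le3m+2+g(d+1)$. Since $3m/\lambda=3\varepsilon T$, (F2) gives
$$(1-4\varepsilon)^{1+\gamma}\Theta\le\Theta_e\le(1+\varepsilon)^{1+\gamma}\Theta<2\Theta.\tag{5}$$

Let $t_1$ be the first time at which one of the two latches 1 has discharged everything it held at time 0. By (R2) and (R3), each initially holds work at most
$$\eta=(L+C_0)\big((m-1)/2\big)^{-\gamma}=o(1).$$
So before $t_1$, each intersection gives at most $\eta$ time to $P_1$, and each gate 1 admits at most $g\eta=o(1)$.

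Let $t_2$ be the first time at which a holder 0 retains only work $b/2$ from its initial content, or $d+1$ if that is earlier. By (R1), $t_2>1$.

**Step 1. The other gates stay closed.** On $[0,t_2]$, both holders 0 have index at least $(b/2)(\rho/3)^\gamma\ge2\iota$. Fix $j\ne1$. While both latches $j$ have index above $\iota/2$, both gates $j$ are closed, by (5) and $\rho\iota>4\Theta$.

Holder 0 belongs to $M$ but not to $P_j$, and holder $j-1$ belongs to both. So by (F3), $P_j$ then gets no time while its latch has index below $2\iota$. An index can fall only through service. By continuity, each latch $j$ keeps an index of at least the smaller of $2\iota$ and its initial index, and both gates $j$ are closed throughout $[0,t_2]$.

The same argument applies to $j=1$, with timer 0 in place of holder 0, as long as both timers 0 have work at least $\varepsilon$. Hence gates 1 are closed on $[0,1-11\varepsilon]$, and $t_1>1-11\varepsilon$.

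**Step 2. Little time is lost above level $L$.** Fix an intersection. Let $U$ be the sum of the indices of timer 0 and holder 0, and let $U^*$ be the maximum of $U$ and all latch indices there. We claim that
$$\text{before }\min\{t_1,t_2\},\text{ phases other than }M\text{ get at most }2\varepsilon\text{ time while }U^*>L.\tag{6}$$

Phase $P_1$ gets at most $\eta$. Phase $P_0$ gets at most $2\rho$, because latch 0 has no inflow and never empties. The remaining phases $P_{-k}$, $1\le k\le m-2$, get at most $\varepsilon+o(1)$ in total while their holder is nonempty, by (R1).

If its holder is empty, $P_{-k}$ gets time only while its latch index $I$ is at least $U^*$. That latch has no inflow, and its content has age at least $k/2$. Writing $\sigma$ for the cumulative time given to $P_{-k}$, we obtain
$$\mathrm dI\le\frac{2\gamma}{k}I\,\mathrm dt-\nu^2(k/2)^\gamma\,\mathrm d\sigma .$$
Thus $I\le C$. The excess $(I-L)^+$ starts at no more than $C_0/k$ and gains at most $C/k$ through aging. So $P_{-k}$ gets at most $C\nu^{-2}k^{-1-\gamma}$ time while $I>L$.

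Because $\gamma>0$, the sum over $k$ is at most $C\nu^{-2}$, uniformly in $m$. The total time is at most $\varepsilon+2\rho+C\nu^{-2}+o(1)\le2\varepsilon$, which proves (6).

**Step 3. The earlier platoons leave.** On $[1/20,9/10]$, timer 0 has work and age at least $1/20$, so $U\ge20^{-1-\gamma}>L$. By (6), $M$ gets at least $0.85-2\varepsilon$ time by time $0.9$.

At that time timer 0 and holder 0 each have work less than $1/5$, and all other timers and holders are empty. By (R1) and FIFO, what remains entered no earlier than time $-1$.

**Step 4. The latch indices are reset.** At each intersection, $U^*\le L$ at some time in $[0,1-12\varepsilon]$. Suppose not. Then (6) gives $M$ all but $2\varepsilon$ of that interval.

On $[1-15\varepsilon,1-12\varepsilon]$, timer 0 and holder 0 then have total work at most $b+54\varepsilon<2b$, of age at most 2. So $M$ has value $U<L<U^*$, and some latch index exceeds it. By (F3), $M$ gets no time in this interval of length $3\varepsilon$, a contradiction.

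After such a time, the latches other than 1 can gain index only by aging. By (R2) and (2),
$$\text{latch }-k\text{ has index at most }L+\frac{C_0}{2(k+1)}\text{ on }[1-12\varepsilon,t_2],\qquad0\le k\le m-2.\tag{7}$$

**Step 5. A latch is released before the holders empty.** Consider times before $\min\{t_1,t_2\}$. Latch 1 is nonempty, so $P_1$ has a larger value than $M$ whenever holder 0 is the only nonempty lane of $M$.

By Step 3, once timer 0 is empty the only other lanes of $M$ that can be nonempty are timer 1 and holder 1. These receive $o(1)$. So $M$ gets at most $1+10\varepsilon+o(1)$ time in total, and holder 0 keeps work at least $b-21\varepsilon\ge0.79b$.

After time $d-2$ we have $U>(b/2)(d-2)^\gamma=L$. By (6) and the bound on the time given to $M$, it follows that $\min\{t_1,t_2\}<d$. Since $0.79b-\rho>b/2$, we conclude that
$$t_1<d,\qquad t_2>t_1+\rho .$$

**Step 6. Both gates admit one platoon.** Consider $[t_1,t_1+\rho]$, for as long as each gate 1 has admitted at most 2. Every phase other than $P_1$ has value at most $C$, by Steps 1 and 3 and (7).

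Suppose a link 1 satisfies
$$B\le(1-5\varepsilon)^{1+\gamma}\Theta+o(1).\tag{8}$$
By (5), its gate term is at least a fixed positive multiple of $g\Theta$, which exceeds $C$ by (3). The intersection containing that gate then gives all its time to $P_1$, and the gate admits at rate $g$.

Up to time $t_1+\eta$, each gate 1 admits at most $2g\eta$. This content contributes $o(1)$ to $B$ for the rest of the stage. The link whose latch was cleared at $t_1$ therefore satisfies (8) on $[t_1,t_1+\eta]$. Its gate forces $P_1$ at the opposite intersection, which clears the initial content of the other latch 1 by time $t_1+\eta$.

Write later times as $t_1+\eta+u/g$. Admission has rate at most $g$, so the definition of $\Theta$ gives $B\le\Theta u^{1+\gamma}+o(1)$ on both links. By (8), both gates admit at full rate for $0\le u\le u_1$, where $u_1=1-5\varepsilon$.

Now let $u_1\le u\le\rho g/2$. Since $u=0$, each lane has discharged at most its share of an admitted amount $u/(\rho g)\le1/2$. By FIFO, everything admitted between clock values $u/(\rho g)$ and $u_1$ is still present. Therefore
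$$\frac B\Theta\ge\Big(u-\frac u{\rho g}\Big)^{1+\gamma}-(u-u_1)^{1+\gamma}.\tag{9}$$

For $u\ge1$, the right side is at least $(u_1-\frac12)(u-1)^\gamma$. This exceeds 2 beyond a constant $u^*$ independent of $g$. On $[1+2\varepsilon,u^*]$, the right side of (9) converges uniformly as $g\to\infty$ to
$$u^{1+\gamma}-(u-u_1)^{1+\gamma}\ge(1+2\varepsilon)^{1+\gamma}-(7\varepsilon)^{1+\gamma}>(1+\varepsilon)^{1+\gamma}.$$
By (5), both gates are closed for $1+2\varepsilon\le u\le\rho g/2$. Each of their $X_e$ has grown by between $1-5\varepsilon$ and $1+3\varepsilon$.

**Step 7. The next ready state.** Put $t'=t_1+\rho/2\in[0.9,d+1]$. Steps 1 and 6 give (a), and hence (R2).

Each lane of link 1 has discharged at most $\rho/2$ of the new platoon's work. Timer 1 and holder 1 are therefore within $6\varepsilon$ of $1$ and $1+b$. Latch 1 has work between $\rho/3$ and $1.1\rho$, of age at least $0.4\rho$. Its index is at least $\nu^2(\rho/3)^{1+\gamma}\ge2\iota$.

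Step 3 gives the bounds for the other timers and holders. Step 1 and (7) give those for the other latches. This proves (b) and (c). ∎

### 3.3 Instability at arbitrarily low load

**Theorem 1 (Instability of travel-time MP).** *In the model of Section 2, let $f$ have index $\gamma>0$, and let the marks be homogeneous with any $\pi\in(0,1]$. Use either $f$-MP or its transit form. For every $\delta\in(0,1)$ there are a two-intersection network, in which each trip uses at most two movements, and a demand of load at most $\delta$ with the following property. Starting from the empty network, with positive probability,*
$$\limsup_{t\to\infty}\frac{\text{number of vehicles that have left by step }t}{\text{number of vehicles that have arrived by step }t}\le\delta .$$
*In particular, the network is not strongly stable.*

*Proof.* Use the network of Section 3.1, whose load is bounded in (4).

**First, we complete one round in the fluid limit.** Suppose a limit is $0$-ready at $T$, with all $X_e(T)\le3m$. Apply Lemma 3 $m$ times. Each gate opens in only one stage, so the hypothesis $X_e\le3m+2$ persists. We reach a $0$-ready time
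$$T'\in[T+0.9m,\;T+(d+1)m].$$

At $T'$, every latch has index at least $2\iota$, the improved bounds (b) hold, and $X_e\le3m+1.1$. For $0\le k<m$, gates $-k$ have been closed during the last $0.4\rho+0.9k$ time units.

Rescale so that $T'$ becomes $T$. Times and amounts are multiplied by $T/T'=1-O(1/m)$, and indices by $(T/T')^{1+\gamma}$. All inequalities in (R1) and (R3) remain strict, and the gates are closed on intervals longer than those in (R2). Also
$$X_e\le\frac{3m+1.1}{1+0.9/m}<3m .$$

**Next, we return to the stochastic network.** Call step $n$ *good* if the path scaled at $n$ is $0$-ready at $T$ and all $X_e(T)\le3m$. Here "nothing" in (R2) is read as "at most $\sqrt\zeta$".

We claim that, for all sufficiently small $\zeta$ and large $n_0$, every path in $E(\zeta,n_0)$ has two properties:

- step $n_0$ is good;
- every good step $n\ge n_0$ is followed by a good step in $(n,2n]$.

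If not, take a sequence of failures with $\zeta\to0$ and $n_0\to\infty$, and pass to a fluid limit by Lemma 1. The strict inequalities above, and those of Lemma 2, pass back to the sequence by uniform convergence. On a compact interval where a limiting gate is closed, the actual gate eventually discharges nothing. Outside the surge, its link then receives only $O(\zeta)\le\sqrt\zeta$.

Lemma 2 thus rules out failure of the first property. If the second fails, the limit is $0$-ready at $T$ with $X_e(T)\le3m$. The round above then shows that $\lfloor nT'/T\rfloor$ is eventually good, a contradiction. This proves the claim.

**Finally, we count departures.** Fix such $\zeta$ and $n_0$ with $\mathbb P(E(\zeta,n_0))>0$. At a good step, $X_e\le3m=3\varepsilon\lambda T$. So each entry movement has discharged at most a fraction $3\varepsilon$ of its expected arrivals. Between good steps the fraction is at most $6\varepsilon$.

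Exogenous arrivals on inner links make up a long-run fraction $O(\zeta)$ of all arrivals. For small $\zeta$, the limit superior in the theorem is therefore at most $7\varepsilon<\delta$ on $E(\zeta,n_0)$. The total queue grows linearly on this event, so its expectation tends to infinity by Fatou's lemma. ∎

The proof uses the weights only up to errors $o(nf(n))$. It therefore also covers mTransit-MP (Tan et al., 2025b), provided its queue estimates are at most a constant multiple of $1+z_l$. That controller substitutes an estimated weight for a movement with no CV. Such a movement holds $o(n)$ vehicles, and the substitute is quadratic in the queue estimate, so it is $o(n^2)$.

The stability theorem of Tan et al. (2025b) concerns finite links, so Theorem 1 is not a literal counterexample to it. Their proof uses the statement that strictly admissible demand keeps link travel times bounded. In the point-queue model, Theorem 1 shows that these times can instead grow linearly at arbitrarily low load.

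## 4 Modified travel-time MP with slowly varying weights

The construction needs an old platoon to outweigh a young one by a large factor, even when both ages are large. Weights of index zero exclude this. The following proof combines the quadratic Lyapunov function of Tassiulas and Ephremides (1992) with the fluid method of Dai (1995) and Dai and Meyn (1995).

**Theorem 2 (Maximum stability).** *In the model of Section 2, let $f$ have index $\gamma=0$. On every network, and for all penetration rates $\pi_l>0$, the controller (1) strongly stabilizes every demand of load less than one, from every initial state.*

*Proof.* The state $x$ lists the ages and marks in each queue. Let $\|x\|$ be the number of vehicles plus the largest age. Constants $C$ may now depend on the network, the demand and the law of the marks, but not on $x$.

**First, we identify the limiting weights.** Take initial states with $\|x\|=n\to\infty$, and scale time and counts by $n$. Along a subsequence, the laws of large numbers for arrivals, turns and marks hold almost surely. Any resulting fluid limit is Lipschitz and satisfies
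$$z(t)=z(0)+(I-R^\top)\big(qt-D(t)\big).\tag{10}$$
Let $\mu(t)\le1$ be the limiting mass of initial vehicles still in the network. Their marks may be atypical.

Put $\omega_l=\mathbb E[\xi_{v,l}p_{v,l}]>0$. Later arrivals that have the same route and are at the same point of it are consecutive in that route's arrival order. Route lengths have a geometric tail, so long routes can be truncated. The marks of later arrivals in queue $l$ therefore sum to $\omega_l$ times their number, up to $o(n)$.

On bounded scaled time intervals, all ages are $O(n)$. After scaled time $\kappa>0$, only $O(\kappa n)$ vehicles are younger than $\kappa n$. Since $f$ is monotone and has index zero, letting $n\to\infty$ and then $\kappa\to0$ gives
$$\frac{w_l}{nf(n)}=\omega_lz_l(t)+O(\mu(t))+o(1),\qquad t>0.\tag{11}$$

**Next, we bound the drift.** Let
$$\Psi_l=\omega_lz_l-\sum_kR_{lk}\omega_kz_k,\qquad V=\tfrac12\sum_l\omega_lz_l^2 .$$
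Since the load is less than one, some $\bar s$ in the convex hull of $\mathcal S$ has $c_l\bar s_l\ge q_l+\epsilon$ for all $l$, with $\epsilon>0$.

A green movement has nonnegative pressure. If it discharges fewer than $c_l$ vehicles, that pressure is $O(f(n))$, which is negligible in (11). Because movements can be held at red, (1) and (11) give
$$\sum_l\dot D_l\Psi_l\ge\sum_l(q_l+\epsilon)\Psi_l^+-C\mu$$
almost everywhere.

The matrix $(I-R)^{-1}$ is nonnegative, so $(\omega_lz_l)_l\le(I-R)^{-1}\Psi^+$. By (10),
$$\dot V=\sum_l\Psi_l(q_l-\dot D_l)\le-\epsilon'\sqrt V+C\mu\tag{12}$$
for some $\epsilon'>0$. In particular, $z$ is bounded uniformly over all fluid limits.

**Then the queues and ages drain.** By (10), FIFO and $q>0$, all vehicles in a queue at time $t$ leave it within time $C\sup_{u\ge t}|z(u)|$. So each initial vehicle advances by a movement in bounded scaled time. The geometric tail of route lengths gives $\mu(t)\le Ce^{-t/C}$.

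By (12), $z(t)\to0$ uniformly over all limits. The same waiting-time bound shows that the largest age tends to zero uniformly. Hence there is an integer $T_0$ such that
$$\mathbb P\big(\|x(T_0n)\|>n/4\big)\to0 .$$

**Finally, we obtain strong stability.** The norm $\|x(t)\|$ is at most $\|x(0)\|+t$ plus the number of arrivals by step $t$. So the variables $\|x(T_0n)\|^2/n^2$ are uniformly integrable. For some $n_1\ge1$, it follows that
$$\mathbb E\|x(T_0n)\|^2\le n^2/4\qquad\text{whenever }\|x(0)\|=n\ge n_1 .$$

Define stopping times $t_0=0$ and $t_{j+1}=t_j+T_0\max\{\|x(t_j)\|,n_1\}$. Then
$$\mathbb E\|x(t_{j+1})\|^2\le\tfrac14\mathbb E\|x(t_j)\|^2+C,$$
so these second moments are bounded in $j$. Moreover,
$$\mathbb E\sum_{t_j\le t<t_{j+1}}\|x(t)\|\le C\big(1+\mathbb E\|x(t_j)\|^2\big).$$
Since $t_j\ge j$, summing over $j$ gives the bound in Definition 2. ∎

Theorem 2 has no loss factor $\pi^{min}/\pi^{max}$ of the kind that appears in the finite-link bounds of Tan et al. (2025a,b). Unequal penetration rates only change the coefficients $\omega_l$ of the Lyapunov function.

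Together, the two theorems give the following dichotomy.

**Corollary (Zero–one law).** *In the model of Section 2, fix a homogeneous law of marks. Let $\kappa(f)$ be the supremum of those $\kappa\in[0,1]$ for which $f$-MP strongly stabilizes every demand of load less than $\kappa$ on every network. Then $\kappa(f)=1$ if $\gamma=0$, and $\kappa(f)=0$ if $\gamma>0$.*

## 5 Conclusion and Future Work

For regularly varying weights in the store-and-forward model, the growth rate of the travel-time weight decides the worst-case guarantee of MP. Any positive power removes the guarantee entirely, even with complete observation. This answers the network stability question for TD-MP in the negative, and it shows that CV-MP and Transit-MP are not maximally stable in this model.

For TD-MP and CV-MP, the remedy is to cap each vehicle's travel time. Any positive cap restores maximum stability, and the controller is unchanged while all travel times stay below it. Passenger weighting is compatible with this guarantee when it is applied on both sides of the pressure.

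Three questions remain. First, Theorem 2 does not cover the transit form, so we do not know whether a cap alone makes Transit-MP maximally stable. Second, a positive guarantee for uncapped travel times may hold when intersection size and saturation-flow ratios are bounded. Third, finite links allow queue starvation under sparse CV observations, which point queues do not capture.

## References

Al Asif, A., Tan, C., Gayah, V. V., and Liu, H. (2026). A review of max-pressure traffic signal control algorithms: State of the art and research opportunities. arXiv:2611.04029.

Andrews, M., Kumaran, K., Ramanan, K., Stolyar, A., Vijayakumar, R., and Whiting, P. (2004). Scheduling in a queuing system with asynchronously varying service rates. *Probability in the Engineering and Informational Sciences*, 18:191–217.

Bramson, M. (1994). Instability of FIFO queueing networks with quick service times. *Annals of Applied Probability*, 4:693–718.

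Bramson, M., D'Auria, B., and Walton, N. (2021). Stability and instability of the MaxWeight policy. *Mathematics of Operations Research*, 46:1611–1638.

Dai, J. G. (1995). On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. *Annals of Applied Probability*, 5:49–77.

Dai, J. G. and Meyn, S. P. (1995). Stability and convergence of moments for multiclass queueing networks via fluid limit models. *IEEE Transactions on Automatic Control*, 40:1889–1904.

Ji, B., Joo, C., and Shroff, N. B. (2013). Delay-based back-pressure scheduling in multihop wireless networks. *IEEE/ACM Transactions on Networking*, 21:1539–1552.

Liu, H. and Gayah, V. V. (2023). Total-delay-based max pressure: A max pressure algorithm considering delay equity. *Transportation Research Record*, 2677.

Mercader, P., Uwayid, W., and Haddad, J. (2020). Max-pressure traffic controller based on travel times: An experimental analysis. *Transportation Research Part C*, 110:275–290.

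Rybko, A. N. and Stolyar, A. L. (1992). Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems of Information Transmission*, 28:199–220.

Tan, C., Sun, D., Liu, H., Rinaldi, M., and van Lint, H. (2025a). CV-MP: Max-pressure control in heterogeneously distributed and partially connected vehicle environments. arXiv preprint.

Tan, C., Liu, H., Sun, D., Rinaldi, M., and van Lint, H. (2025b). Transit-MP: Transit-prioritized max-pressure control in sparse connected vehicle environments. arXiv:2511.00309.

Tassiulas, L. and Ephremides, A. (1992). Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 37:1936–1948.

Varaiya, P. (2013). Max pressure control of a network of signalized intersections. *Transportation Research Part C*, 36:177–195.

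Wu, J., Ghosal, D., Zhang, M., and Chuah, C.-N. (2018). Delay-based traffic signal control for throughput optimality and fairness at an isolated intersection. *IEEE Transactions on Vehicular Technology*, 67:896–909.

Zhu, J. and Tan, C. (2026). Stability-preserving reinforcement learning for heterogeneity-aware composite max-pressure traffic signal control. arXiv:2610.31037.
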